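# THE EXACT RATE OF CONJUGATE GRADIENTS WITH CIRCULANT PRECONDITIONER

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive definite Toeplitz system $Ax=b$ can be solved by conjugate gradients with Strang's circulant preconditioner $C$. We determine how fast the error falls. If the symbol is positive and lies in the Hardy space of the annulus $\rho<|z|<1/\rho$, the relative error after $q$ steps is at most $c^q\rho^{q^2/2}$, for every order $n$ at which $C$ is positive definite. This doubles the exponent given for that class by the theorem of Chan and Strang, and only $c$ can be improved. For other rates of decay of the diagonals, an assignment problem gives an upper bound. For regular superpolynomial decay and $n\ge3q$, its exponent is exact in the worst case. If the decay is also at least stretched exponential, the exponent is exact for almost every positive even symbol in the class. For Lipschitz symbols of order $\alpha$ the sharp rate is $c^q(q!)^{-\alpha}$. For positive symbols in the Wiener class, no other clustering circulant does better as $n\to\infty$.

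**Key words.** Toeplitz, circulant, conjugate gradient, Hankel, superlinear convergence

**AMS(MOS) subject classifications.** 65F10, 15B05, 47B35

**1. Introduction.** This paper is about the number of iterations needed to solve $Ax=b$ when $A$ is a ***Toeplitz matrix*** of order $n$. Its $i,j$ entry is $a_{i-j}$, and those numbers are the Fourier coefficients of a real *symbol*
$$f(\theta)=\sum_{-\infty}^{\infty}a_je^{ij\theta}\ \ge\ \delta>0 .$$
Then $A$ is Hermitian and $A\ge\delta I$. Covariance matrices of stationary time series have this form, and so do many discretized convolution equations.

Strang [1] proposed to precondition conjugate gradients by the ***circulant matrix*** $C$ with first column
$$c_j=a_j\quad(0\le j<n/2),\qquad c_j=a_{j-n}\quad(n/2<j<n),$$
and $c_{n/2}=\operatorname{Re}a_{n/2}$ when $n$ is even. Its eigenvalues are values of a partial sum of $f$. If $f$ is in the Wiener class ($\sum|a_j|<\infty$), then $C$ is uniformly positive definite for large $n$ [2]. One iteration costs $O(n\log n)$ operations, so the total work is decided by the error curve. We start from $x_0=0$, measure $e_q=x-x_q$ by $\|e\|_A^2=e^*Ae$, and study
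$$E_q=\max_{b\ne0}\ \|e_q\|_A/\|e_0\|_A .$$

Chan and Strang [2] connected the eigenvalues of $C^{-1}A$ to an infinite Hankel matrix. If its singular values are $O(r^j)$, their Theorem 6 gives
$$E_q\le c^qr^{q^2/4+q/2}\qquad\text{asymptotically as }n\to\infty. \tag{1}$$
When $|a_j|=O(\rho^j)$, this holds with $r=\rho$. R. Chan [3] obtained a factorial rate for differentiable symbols. Chan and Yeung [4] showed that for Lipschitz symbols of order $\alpha$ the error after $2q$ steps is at most $\prod_{k=2}^q(c\log^2k/k^{2\alpha})$. Rational symbols converge faster, as Trefethen [5] and Ku and Kuo [6] showed. The survey [7] collects these estimates. We know of no matching lower bounds.

Our first observation is that the singular values should not be estimated one at a time. Each can be as large as about $\rho^j$, but *they cannot all be that large together*. The product of the first $k$ is of order $\rho^{k^2}$ at most, apart from a factor $c^k$. This phenomenon was discovered by Parfenov [8] in rational approximation and developed by Prokhorov [9], [10]. Bounds on Krylov methods by such products go back to Winther [11] and Moret [12]. We use these ideas to replace $\rho^{q^2/4}$ by $\rho^{q^2/2}$, with no passage to the limit in $n$ (Theorem 1).

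The harder question is whether the iteration is really that slow. Large singular values do not settle it, because conjugate gradients removes a tight group of eigenvalues almost as easily as a single one. Our main result, Theorem 2, identifies the exact exponent for all regular superpolynomial rates of decay. The lower bound comes from one monomial in a Krylov determinant. Theorem 3 removes the logarithms from the Lipschitz estimate and shows that the result is sharp. Theorem 4 compares $C$ with other circulants.

*Note.* Arithmetic is exact throughout. The letter $c$ denotes a positive constant, independent of $n$ and $q$, which may change from one place to the next.

**2. The corners of $A-C$.** Put $B=A-C$ and $m=\lfloor n/2\rfloor$. The nonzero entries of $B$ lie in two corners. For $1\le i,j\le m$ we have $B_{n+1-i,j}=h_{i+j-1}$, where
$$h_j=a_{n-j}-\bar a_j\quad(j<n/2),\qquad h_{n/2}=i\operatorname{Im}a_{n/2},\qquad h_j=0\quad(j>n/2). \tag{2}$$
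Let $H$ be the ***Hankel matrix*** $(h_{i+j-1})$ of order $m$. After a permutation,
$$B=\begin{bmatrix}0&H^*\\H&0\end{bmatrix},$$
with an extra zero row and column if $n$ is odd.

For any matrix write $[X]_k=s_1(X)\cdots s_k(X)$ for the product of the $k$ largest singular values. This is the norm of the matrix of $k\times k$ minors. Hence it is at least the modulus of each minor, and at most the square root of the sum of their squared moduli. Also $[YXZ]_k\le\|Y\|^k[X]_k\|Z\|^k$. Each singular value of $H$ occurs twice in $B$, so
$$[B]_q=[H]_{\lfloor q/2\rfloor}[H]_{\lceil q/2\rceil}. \tag{3}$$

When $C$ is positive definite, Greenbaum's theorem [13] gives $E_q$ in terms of the eigenvalues $\lambda$ of $C^{-1}A$:
$$E_q=\min_{\substack{\deg p\le q\\p(0)=1}}\max_\lambda|p(\lambda)|=\max\Big(\sum_{i=0}^q\prod_{j\ne i}\frac{\lambda_j}{|\lambda_j-\lambda_i|}\Big)^{-1}. \tag{4}$$
The last maximum is over all choices of $q+1$ distinct eigenvalues. It is zero if there is no such choice.

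LEMMA 1. *If $A\ge\delta I$ and $C$ is positive definite, then $E_q\le(2/\delta)^q[B]_q$.*

*Proof.* We may assume $q<n$. Order the eigenvalues by decreasing distance from 1, and take $p(\lambda)=\prod_{j\le q}(1-\lambda/\lambda_j)$. At every remaining eigenvalue,
$$|1-\lambda/\lambda_j|\le2|\lambda_j-1|/\lambda_j=2|1-1/\lambda_j|.$$
The numbers $1-1/\lambda_j$ are the eigenvalues of $A^{-1/2}BA^{-1/2}$. Any $q$ of them have a product of modulus at most $\delta^{-q}[B]_q$. ∎

*Remark.* In the Wiener class, $-H$ tends in norm to the infinite Hankel matrix $(\bar a_{i+j-1})$. Inserting the bound $O(r^j)$ for its singular values into Lemma 1 returns (1). Thus the lemma keeps whatever that hypothesis provides for a particular symbol.

**3. Analytic symbols.** A better choice of $r$ in (1) is not available for the annulus as a whole. Let $a_0=1$, and let the other nonzero coefficients be $a_{\pm N_l}=2^{-l-2}\rho^{N_l}$, with $N_l/N_{l-1}\to\infty$. For large $l$ the infinite Hankel matrix has a submatrix equal to $a_{N_l}$ times a counteridentity of order $N_l-2N_{l-1}$. This rules out every $r<\rho$. Nevertheless the exponent can be doubled.

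THEOREM 1. *Let $0<\rho<1$.*

(a) *Suppose $f\ge\delta$ and $\sum_{j\ge1}|a_j|^2\rho^{-2j}\le M^2$. For every $q$, and every $n$ for which $C$ is positive definite,*
$$E_q\le\kappa^2\,(3M/\delta)^q\,\rho^{q^2/2},\qquad \kappa=\prod_{l\ge1}(1-\rho^{2l})^{-1}. \tag{5}$$

(b) *For each $q\ge2$ there is such a symbol, with $\delta=\frac12$ and $M=1$, for which $C$ is positive definite and $E_q\ge c^q\rho^{q^2/2}$ for all $n\ge q+3$. Here $c>0$ depends only on $\rho$.*

*Proof of* (a). By (2), the numbers $g_j=h_j\rho^{-j}$ satisfy $\sum|g_j|^2\le2M^2$. Write
$$H_{ij}=\rho^{i-1/2}\,g_{i+j-1}\,\rho^{j-1/2}.$$
By Hadamard's inequality, the $k\times k$ minor with rows $I$ and columns $J$ has modulus at most $(\sqrt2M)^k\prod_{i\in I}\rho^{i-1/2}\prod_{j\in J}\rho^{j-1/2}$. Summing squares gives
$$[H]_k\le(\sqrt2M)^k\sum_{i_1<\cdots<i_k}\rho^{(2i_1-1)+\cdots+(2i_k-1)}\le\kappa(\sqrt2M)^k\rho^{k^2}.$$
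The last step sums $k$ geometric series, in the gaps between successive indices. Now use (3), Lemma 1, and $\lfloor q/2\rfloor^2+\lceil q/2\rceil^2\ge q^2/2$. ∎

Part (b) comes from an example that we will need again.

*Example* 1. For $N\ge2$ and $n>2N$, take
$$f=1+t\,\big(2\cos N\theta+2\cos(N-1)\theta\big). \tag{6}$$
Then $H$ has two adjacent nonzero counterdiagonals, and $B=-tP$. Here $P$ is the adjacency matrix of a *path* with $2N$ vertices, the other vertices being isolated. One end of the path is the index $N$. The nonzero eigenvalues of $P$ are $x_i=2\cos(i\pi/(2N+1))$ for $1\le i\le2N$. Their gaps are at least $c/N^2$, and differentiating the Chebyshev polynomial gives
$$\prod_{j\ne i}|x_i-x_j|=\frac{2N+1}{2\sin^2(i\pi/(2N+1))}\ge1 .$$

*Proof of* (b). Take $N=\lfloor q/2\rfloor+1$ and $t=c_0\rho^N$, with $c_0\le\frac18$. Then $\delta=\frac12$ and $M=1$ are allowed, and $\|C-I\|\le4t$.

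The eigenvalues of $C^{-1}A$ are $1-t\mu$, where $\mu$ is an eigenvalue of $C^{-1/2}PC^{-1/2}=P+O(t)$. If $c_0$ is small, depending only on $\rho$, the perturbation is less than a quarter of the smallest gap for every $N$. The eigenvalues corresponding to the $x_i$ then satisfy $|\mu_i-\mu_j|\ge\frac12|x_i-x_j|$.

Use $q+1$ of them in (4). At most one is omitted, which reduces each product of distances by a factor of at most 4. Since $\lambda\le2$,
$$E_q\ge\frac{(t/4)^q}{4(q+1)}\ge c^q\rho^{q^2/2}.\qquad∎$$

**4. The exact exponent.** We now allow a general rate of decay
$$\varepsilon_j=e^{-\psi_j},\qquad 0\le\psi_1\le\psi_2\le\cdots.$$
The largest term in a Hankel determinant is found by an ***assignment problem***. With $\pi$ running over the permutations of $1,\dots,k$, define
$$\ell_k=\min_\pi\sum_{i=1}^k\psi_{i+\pi(i)-1},\qquad L_q=\ell_{\lfloor q/2\rfloor}+\ell_{\lceil q/2\rceil}. \tag{7}$$
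We call $\psi$ *regular* if it is concave or convex, $\psi_{2j}=O(\psi_j)$, and $\psi_j/\log j\to\infty$.

The lower bounds will hold for one fixed right side. Let $R_q$ be the value of $\|e_q\|_A/\|e_0\|_A$ when $b=(1,0,\dots,0)^T$, so that $R_q\le E_q$. We state the result now and prove it in §§5–10.

THEOREM 2. (a) *Suppose $f\ge\delta$ and $|a_j|\le M\varepsilon_j/j^2$ for $j\ge1$. For every $q$, and every $n$ for which $C$ is positive definite,*
$$E_q\le(7M/\delta)^q\,e^{-L_q}. \tag{8}$$

(b) *Let $\psi$ be regular, and let $\mathcal F$ be the set of real even symbols with $a_0=1$ and $|a_j|\le\varepsilon_j/(4j^2)$ for $j\ge1$. As $q\to\infty$, uniformly in $n\ge3q$,*
$$\log\sup_{\mathcal F}R_q\ \sim\ \log\sup_{\mathcal F}E_q\ \sim\ -L_q .$$

(c) *Suppose in addition that $\psi_j\ge j^\gamma$ for some $\gamma>0$ and all large $j$. Fix $M>0$, and let $a_0=1$ and $a_{\pm j}=M\xi_j\varepsilon_j/j^2$, with $\xi_j$ independent and uniform on $[-1,1]$. For almost every $\xi$ for which $f$ is strictly positive,*
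$$\log R_q\ \sim\ \log E_q\ \sim\ -L_q\qquad\text{as }q\to\infty,\text{ uniformly in }n\ge3q .$$

Throughout $\mathcal F$, both $f$ and the eigenvalues of $C$ are at least $1-\pi^2/12>\frac16$. The factor $j^{-2}$ does not affect the exponent. If $\psi$ is regular and only $|a_j|\le M\varepsilon_j$ is known, apply (a) to $(1-\eta)\psi$ and let $\eta\to0$. This gives $\log E_q\le-(1-o(1))L_q$.

The assignment problem has two simple solutions. If $\psi$ is concave, then $\psi_{i+j-1}\ge\frac12(\psi_{2i-1}+\psi_{2j-1})$ and the *identity* is optimal. If $\psi$ is convex, Jensen's inequality shows that the *reversal* is optimal. Thus
$$\ell_k=\psi_1+\psi_3+\cdots+\psi_{2k-1}\quad\text{(concave)},\qquad\ell_k=k\psi_k\quad\text{(convex)}. \tag{9}$$
The change occurs at geometric decay, where all permutations tie. Table 1 compares $L_q$ with the exponent $2\sum_{j\le q/2}\psi_j$ that results from bounding the singular values separately, as in [2].

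TABLE 1. *Leading term of the exponent.*

| $\varepsilon_j$ | Separate bounds | Exact exponent $L_q$ |
|---|---|---|
| $\exp(-j^\gamma)$, $\gamma\le1$ | $2^{-\gamma}q^{1+\gamma}/(1+\gamma)$ | $q^{1+\gamma}/(1+\gamma)$ |
| $\rho^j$ | $\frac14q^2\log(1/\rho)$ | $\frac12q^2\log(1/\rho)$ |
| $1/j!$ | $\frac14q^2\log q$ | $\frac12q^2\log q$ |
| $\exp(-j^\gamma)$, $\gamma\ge1$ | $2^{-\gamma}q^{1+\gamma}/(1+\gamma)$ | $2^{-\gamma}q^{1+\gamma}$ |

**5. The upper bound.** By (2) and monotonicity, $|h_j|\le2M\varepsilon_j/j^2$. Since $(i+j-1)^2\ge ij$,
$$|H_{ij}|\le2M\varepsilon_{i+j-1}/(ij).$$
In any $k\times k$ minor, the $r$th row index and the $r$th column index are at least $r$. So in each of its $k!$ terms the product of the $\varepsilon$'s is at most $e^{-\ell_k}$. Summing the squares of all minors,
$$[H]_k\le k!\,(2M)^ke^{-\ell_k}\sum_{i_1<\cdots<i_k}(i_1\cdots i_k)^{-2}\le(\pi^2M/3)^ke^{-\ell_k}. \tag{10}$$
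With (3) and Lemma 1, this proves Theorem 2(a). The lower bound on $f$ was used only through $A\ge\delta I$.

We will also need the shifted assignment problem $\ell'_k=\min_\pi\sum\psi_{i+\pi(i)}$. As in (9), its value is $\psi_2+\psi_4+\cdots+\psi_{2k}$ in the concave case and $k\psi_{k+1}$ in the convex case. In both cases $0\le\ell'_k-\ell_k\le\psi_{2k}$. The first follows by telescoping, and the second from $k(\psi_{k+1}-\psi_k)\le\psi_{2k}-\psi_k$. Together with (9) and $\psi_{2j}=O(\psi_j)$, this gives, for regular $\psi$ and large $q$,
$$L_q\ge cq\psi_q,\qquad 0\le L_{j+1}-L_j=O(\psi_q),\qquad\ell'_j-\ell_j=O(\psi_q)\qquad(j\le2q). \tag{11}$$

**6. A Krylov determinant.** The matrix $C^{-1}A$ depends nonlinearly on $f$. We connect it to the linear object $B$ by a complex parameter.

Let $g$ be real and even with mean zero, and let $A_t$ and $C_t$ be the matrices of the symbol $1+tg$. Then $A_t-C_t=tB$, with $B$ independent of $t$. Put $X_t=C_t^{-1}B$. For a real unit vector $b$ and $K<n$, define
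$$D(t)=\det\big(b^TX_t^{\,i+j}A_t^{-1}b\big)_{i,j=0}^K .$$
This is analytic wherever $A_t$ and $C_t$ are invertible. At $t=0$ it is the Gram determinant of $b,Bb,\dots,B^Kb$.

LEMMA 2. (a) *For complex $t$ at which $A_t$ and $C_t$ are invertible,*
$$|D(t)|\le\|A_t^{-1}\|^{K+1}\prod_{j=1}^K[X_t]_j^2 .$$

(b) *Let $t>0$, with $A_t$ and $C_t$ positive definite. Put $x=A_t^{-1}b$, and let $z_j$ be the minimum of $\|p(X_t)x\|_{A_t}$ over monic $p$ of degree $j$. Then $D(t)=\prod_{j=0}^Kz_j^2$, and the errors for the system $A_tx=b$ satisfy*
$$\|e_j\|_{A_t}\ge(t/\lambda_{\max})^j\,z_j ,$$
*where $\lambda_{\max}$ is the largest eigenvalue of $C_t^{-1}A_t$.*

*Proof.* Given a matrix $X$ and a vector $y\ne0$, choose an orthonormal basis beginning with $y/\|y\|$ in which $X$ is upper Hessenberg. Then $[y,Xy,\dots,X^Ky]$ is upper triangular, with diagonal entries $\|y\|x_{21}x_{32}\cdots x_{j+1,j}$. The product of subdiagonal entries is a $j\times j$ minor of $X$. So the volume spanned by these vectors is at most $\|y\|^{K+1}\prod_j[X]_j$.

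The matrix defining $D$ is $Y^TZ$, where $Y$ has columns $(X_t^T)^ib$ and $Z$ has columns $X_t^jA_t^{-1}b$. By Cauchy–Binet and Cauchy–Schwarz, $|D|$ is at most the product of the two volumes. This proves (a).

In (b), $X_t$ is self-adjoint in the $A_t$ inner product. Thus $D(t)$ is the Gram determinant of $x,\dots,X_t^Kx$, and Gram–Schmidt gives $\prod z_j^2$. If $e_j=0$, then $z_j=0$. Otherwise
$$e_j=\prod_{i=1}^j\big(I-C_t^{-1}A_t/\vartheta_i\big)x,$$
where the Ritz values $\vartheta_i$ lie in $(0,\lambda_{\max}]$. Since $C_t^{-1}A_t=I+tX_t$, this is a polynomial in $X_t$ whose leading coefficient has modulus at least $(t/\lambda_{\max})^j$. ∎

**7. One monomial of the determinant.** Take $b=(1,0,\dots,0)^T$ and real coefficients $a_j$. Then
$$\Gamma=\det\big(b^TB^{i+j}b\big)_{i,j=0}^K\ \ge\ 0$$
is a homogeneous polynomial of degree $d=K(K+1)$ in $a_1,\dots,a_{n-1}$, with integer coefficients. We need to know that one particular term does not cancel. Corresponding to the two solutions of the assignment problem, set
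$$\begin{aligned}&\Pi_k=a_1a_3\cdots a_{2k-1},&&\Pi'_k=a_2a_4\cdots a_{2k}&&\text{(concave case)},\\&\Pi_k=a_k^k,&&\Pi'_k=a_{k+1}^k&&\text{(convex case)},\end{aligned}$$
with $\Pi_0=\Pi'_0=1$.

LEMMA 3. *Let $K+1<n/2$. In either case, the monomial*
$$\prod_{j=1}^K\big(\Pi_{\lceil j/2\rceil}\Pi'_{\lfloor j/2\rfloor}\big)^2 \tag{12}$$
*has a nonzero coefficient in $\Gamma$.*

The proof uses a limit in which eigenvalues are determined by optimal assignments, as in Akian, Bapat, and Gaubert [14]. It also pairs a Hankel matrix with its shift, as in Gérard and Grellier [15].

*Proof.* Choose $0<\phi_1<\cdots<\phi_{K+1}$, linearly independent over the rationals, and strictly concave or strictly convex according to the case. Put $a_j=e^{-s\phi_j}$ for $j\le K+1$ and $a_j=0$ beyond. Then $H=-(a_{i+j-1})$. We let $s\to\infty$ with $n$ fixed, and $\asymp$ means equality up to factors bounded above and below.

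*The singular values.* Let $H'$ be $H$ without its first column. Strict concavity or convexity makes the optimal permutation unique, so one term dominates each leading minor. By monotonicity no other minor has a larger order. Hence
$$[H]_k\asymp\Pi_k\quad(2k-1\le K+1),\qquad[H']_k\asymp\Pi'_k\quad(2k\le K+1).$$
Put $\sigma_{2k-1}=s_k(H)$ and $\sigma_{2k}=s_k(H')$, continued by zeros. Interlacing gives $\sigma_1\ge\sigma_2\ge\cdots$. We claim that
$$\sigma_{r+1}/\sigma_r\to0\qquad(r\le K). \tag{13}$$
In the concave case $\sigma_r\asymp a_r$, and this is clear. In the convex case $\sigma_{2k-1}\asymp a_k^k/a_{k-1}^{k-1}$ and $\sigma_{2k}\asymp a_{k+1}^k/a_k^{k-1}$. Therefore
$$\frac{\sigma_{2k}}{\sigma_{2k-1}}\asymp\frac{a_{k+1}}{a_k}\Big(\frac{a_{k+1}a_{k-1}}{a_k^2}\Big)^{k-1},\qquad\frac{\sigma_{2k+1}}{\sigma_{2k}}\asymp\frac{a_{k+1}}{a_k},$$
and both ratios tend to zero.

*The Lanczos coefficients.* Reduce $H$ to an upper bidiagonal matrix $G$ by orthogonal transformations, with the right transformation fixing the first coordinate vector. Name its entries $G_{11}=\beta_1$, $G_{12}=\beta_2$, $G_{22}=\beta_3,\dots$, with all $\beta_r\ge0$. The same transformations make $B$ tridiagonal, with zero diagonal, off-diagonal entries $\beta_r$, and first basis vector $b$. Thus
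$$\Gamma=\prod_{j=1}^K(\beta_1\cdots\beta_j)^2. \tag{14}$$
Deleting the first column of $G$ leaves a matrix with the singular values of $H'$.

The nonzero minors of $G$ are the nonzero products of $\beta$'s in which no two indices are consecutive. Let $w_k^{(r)}$ be the largest product of $k$ such factors with indices at least $r$. We put $w_0^{(r)}=1$, and $w_k^{(r)}=0$ if there is no such product. For $r=1$ and $r=2$, comparison with the largest minor gives
$$w_k^{(r)}\asymp\sigma_r\sigma_{r+2}\cdots\sigma_{r+2k-2}\qquad\text{for all }k\ge1. \tag{15}$$

Suppose (15) holds for $r$ and $r+1$, with $r\le K$. Interlacing gives $w_k^{(r+1)}\le c\,(\sigma_{r+1}/\sigma_r)\,w_k^{(r)}$. On the other hand,
$$w_k^{(r)}=\max\big(w_k^{(r+1)},\ \beta_rw_{k-1}^{(r+2)}\big).$$
By (13), the second term attains the maximum for large $s$. Taking $k=1$ gives $\beta_r\asymp\sigma_r>0$, and dividing by $\beta_r$ gives (15) for $r+2$. By induction, $\beta_r\asymp\sigma_r$ for all $r\le K$.

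It follows that $\beta_1\cdots\beta_j\asymp\Pi_{\lceil j/2\rceil}\Pi'_{\lfloor j/2\rfloor}$ for $j\le K$. By (14), $\Gamma$ has the order of (12). Rational independence ensures that distinct monomials in $a_1,\dots,a_{K+1}$ decay at distinct exponential rates. So (12) is the dominant monomial of $\Gamma$, and in particular it occurs. ∎

**8. Small values are rare.** Three facts will carry us from a nonzero coefficient to a lower bound on $D(t)$. In the first two, $\xi$ is uniform on a cube $[-1,1]^\nu$ and $\mathbb E$ is its expectation.

(i) *If $Q$ is homogeneous of degree $d$ and $Q_\alpha$ is any of its coefficients, then $\mathbb E|Q|\ge3^{-d}|Q_\alpha|$.*

To see this, integrate $Q$ against the product of Legendre polynomials $\prod P_{\alpha_j}(\xi_j)$, which is bounded by 1. Every other monomial of degree $d$ has some exponent below $\alpha_j$, and contributes zero. The remaining term is multiplied by $\prod\alpha_j!/(2\alpha_j+1)!!\ge3^{-d}$.

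(ii) (Carbery and Wright [16, Thm. 8].) *If $Q\ne0$ has degree at most $d$, then*
$$\operatorname{Prob}\{|Q|\le\eta^d\,\mathbb E|Q|\}\le cd\eta,$$
*with an absolute constant $c$.*

(iii) (Cartan's estimate.) *Let $\Omega$ be the set of complex points at distance less than $r$ from $[0,1]$. Suppose $D$ is analytic on $\Omega$, with $\log|D|\le U$ there and $\log|D(0)|\ge U-\Lambda$. For $0<\eta\le\frac14$,*
$$\log|D(t)|\ge U-c\Lambda\log(1/\eta)$$
*for all $t\in[0,1]$ outside a set of measure at most $\eta$. The constant depends only on $r$.*

This is the minimum modulus theorem [17, Lecture 11], transferred from the disk by a conformal map. Jensen's formula allows $O(\Lambda)$ zeros in a fixed smaller disk containing the image of $[0,1]$. Cartan's lemma controls their Blaschke factors, and Harnack's inequality controls the quotient.

**9. The lower bound.** Fix a regular $\psi$, a number $M>0$, and $0<\delta<1$. Constants may depend on these. Let $q$ be large and $n\ge3q$, and take $K=\lfloor4q/3\rfloor$, so that $K+1<n/2$. Put
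$$S_q=\sum_{j=1}^KL_j,\qquad\Lambda_q=q^2\log q+q\psi_q .$$
Regularity gives $\Lambda_q=o(q^2\psi_q)$.

Let $a_0=1$ and $a_j=M\xi_j\varepsilon_j/j^2$, with $\xi\in[-1,1]^{n-1}$. Regard $\Gamma$ as a polynomial in $\xi$. The coefficient in Lemma 3 is a nonzero integer. So the corresponding coefficient in $\xi$ has modulus at least
$$\Big(\frac{M}{(K+1)^2}\Big)^{d}\exp\Big(-2\sum_{j=1}^K\big(\ell_{\lceil j/2\rceil}+\ell'_{\lfloor j/2\rfloor}\big)\Big).$$
By (11) and (i),
$$\log\mathbb E\,\Gamma\ge-2S_q-O(\Lambda_q). \tag{16}$$

Call $\xi$ *admissible* if $A\ge\delta I$ and $C\ge\delta I$. The admissible points form a convex body with 0 in its interior. Write a nonzero admissible point as $\xi=t\xi^*$, with $\xi^*$ on the boundary and $0<t\le1$. Construct $A_t$, $C_t$, and $D(t)$ from $\xi^*$ as in §6, so that $D(0)=\Gamma(\xi^*)$.

On $[0,1]$ both matrices are at least $\delta I$, and their derivatives in $t$ have norm at most $4M$. Their inverses are therefore bounded by $2/\delta$ on the set $\Omega$ of (iii), with $r=\delta/(8M)$. Lemma 2(a) and (10) give
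$$\log|D(t)|\le-2S_q+O(q^2)\qquad\text{on }\Omega. \tag{17}$$
The bounds (16) and (17) have the same leading term. It remains to pass from a product of errors to a single error.

LEMMA 4. *Suppose $\xi=t\xi^*$ is admissible, $t\ge\frac12$, and $\log D(t)\ge-2S_q-Y$ with $Y\ge0$. For $0<\tau<\frac13$,*
$$\log R_q\ge-L_q-c\Big(\tau q\psi_q+\frac{Y+q^2}{\tau q}\Big).$$
*In particular, $Y=o(q^2\psi_q)$ implies $\log R_q\ge-(1+o(1))L_q$.*

*Proof.* The numbers $\lambda_{\max}$ and $\|e_0\|_A$ are bounded above and away from zero. Lemma 2(b) therefore gives
$$\sum_{j=1}^K\log R_j\ge-S_q-Y/2-O(q^2).$$
By (8), for a suitable $c_1>0$ the numbers
$$v_j=-\log R_j-L_j+c_1q\qquad(1\le j\le K)$$
are nonnegative. Their sum is $O(Y+q^2)$. Some integer $j$ between $q$ and $(1+\tau)q$ must then have $v_j\le c(Y+q^2)/(\tau q)$. Conjugate gradient errors do not increase, so
$$\log R_q\ge\log R_j\ge-L_j-v_j .$$
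By (11), $L_j-L_q\le c\tau q\psi_q$. For the last assertion let $\tau\to0$ slowly and use $L_q\ge cq\psi_q$. ∎

*Proof of Theorem* 2(b). With $M=\frac14$ and $\delta=\frac16$, the whole cube is admissible. Choose $\xi^*$ to maximize $\Gamma$ on it. By homogeneity $\xi^*$ is a boundary point. From (16), (17), and (iii) with $\eta=\frac14$, there is $t\in[\frac12,1]$ with $\log D(t)\ge-2S_q-O(\Lambda_q)$. Lemma 4 gives the lower bound, uniformly in $n\ge3q$. The upper bound is (8), since $q=o(L_q)$. ∎

**10. Almost every symbol.** We now prove Theorem 2(c). It suffices to treat the event $\min f>\delta$ for each rational $\delta\in(0,1)$. On that event $\xi$ is admissible for all large $n$, because the partial sums of $f$ converge uniformly. The upper bound is again (8).

The condition $\psi_{2j}=O(\psi_j)$ bounds $L_q$ by a power of $q$. Fix an integer $S\ge1$ so that $N=q^S$ satisfies $\min(N,N^\gamma)\ge qL_q$ for large $q$. Put $n_1=q^2N^2$. We treat the orders below and above $n_1$ separately.

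*The orders $3q\le n\le n_1$.* Take $\eta=n_1^{-3}$. Conditional on admissibility, $t$ is independent of $\xi^*$ and has density $(n-1)t^{n-2}\le n$. We discard three events.

First, $\Gamma(\xi)\le\eta^d\,\mathbb E\Gamma$ has probability at most $cd\eta$, by (ii). Outside this event an admissible $\xi$ satisfies $D(0)=\Gamma(\xi^*)\ge\Gamma(\xi)$. Since $d\log(1/\eta)=O(q^2\log q)$, (16) gives
$$\log D(0)\ge-2S_q-O(\Lambda_q).$$
Second, for every $\xi^*$ with this property, (17) and (iii) give
$$\log D(t)\ge-2S_q-O(\Lambda_q\log q) \tag{18}$$
except on a set of $t$ of measure at most $\eta$. The probability of falling in that set is at most $n\eta$. Third, the event that $\xi$ is admissible with $t<\frac12$ has probability at most $2^{1-n}$.

Summed over $3q\le n\le n_1$, these probabilities are $O(q^{-4})$. By Borel–Cantelli, almost surely none of the events occurs for large $q$. Since $\psi_q\ge q^\gamma$, we have $\Lambda_q\log q=o(q^2\psi_q)$. Lemma 4 and (18) give $\log R_q\ge-(1+o(1))L_q$, uniformly in this range of $n$.

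*The orders $n>n_1$.* We show that the error hardly changes beyond $n_1$. It is given by
$$\|e_q\|_A^2=\min_{\deg p\le q,\ p(0)=1}b^Tp(C^{-1}A)^2A^{-1}b .$$
The conjugate gradient polynomial has its zeros in a fixed interval of the positive axis, so its coefficients have absolute sum at most $c^q$. Use the polynomial for one order as a competitor at the other. Then the values of $\|e_q\|_A^2$ at $n$ and $n_1$ differ by at most $c^q$ times the largest difference between the moments
$$\mu_j=b^T(C^{-1}A)^jA^{-1}b,\qquad0\le j\le2q .$$

Truncate $f$ at degree $N$. This changes $A$ and $C$ by $O(e^{-N^\gamma})$ in norm, and leaves their spectra in $[\delta/2,1+4M]$. On that interval, replace $1/\lambda$ by a polynomial of degree $N$, with error $O(e^{-cN})$. Each $\mu_j$ changes by at most $c^q(e^{-N^\gamma}+e^{-cN})$. It becomes $b^TWb$, where $W$ is a fixed polynomial of degree at most $(2q+1)(N+1)$ in the two truncated matrices.

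Number the coordinates cyclically, with $b$ at position 0 and the last coordinate at $-1$. Near 0 the truncated circulant has entries $a_{i-j}$ for $|i-j|\le N$. The truncated Toeplitz matrix has the same entries, except that those joining negative to nonnegative positions are deleted. Each multiplication spreads a vector by at most $N$ positions. For large $q$ and $n\ge n_1$, the vectors involved never wrap around, so $b^TWb$ is independent of $n$.

By the choice of $N$, the two values of $\|e_q\|_A^2$ differ by $O(e^{-3L_q})$. The value at $n_1$ is at least $e^{-(2+o(1))L_q}$, so the same bound holds for all $n>n_1$. *This completes the proof of Theorem* 2. ∎

**11. Lipschitz symbols.** For algebraic decay the natural hypothesis is approximation rather than a bound on coefficients. Fix $\alpha>0$, and suppose there are real trigonometric polynomials $p_j$ with
$$\deg p_j<j,\qquad\|f-p_j\|_\infty\le Mj^{-\alpha}\qquad(j\ge1). \tag{19}$$
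By Jackson's theorem this holds when $f^{(l)}$ is Lipschitz of order $\alpha-l\in(0,1]$, the case considered in [4].

THEOREM 3. (a) *If $f\ge\delta$ satisfies* (19), *then for every $q$ and every $n$ for which $C$ is positive definite,*
$$E_q\le(cM/\delta)^q\,(q!)^{-\alpha}.$$

(b) *For every $q\ge2$ and $n>2q$ there is such a symbol, with $\delta=\frac12$, $M=1$, and $C$ positive definite, for which $E_q\ge c^q(q!)^{-\alpha}$.*

*The constants depend only on $\alpha$.*

*Proof.* We indicate the symbol by writing $A(f)$, $C(f)$, $B(f)$. Put $m'=\lceil n/2\rceil$. For $1\le k\le m'$,
$$B(f)=B(p_k)+\big[A(f-p_k)-C(p_{m'}-p_k)\big]-C(f-p_{m'}).$$
The first term has rank at most $2k-2$, by (2). The eigenvalues of $C(p_{m'}-p_k)$ are values of $p_{m'}-p_k$, so the bracket has norm at most $3Mk^{-\alpha}$.

The eigenvalues of the last circulant are the values at $\theta_j=2\pi j/n$ of a trigonometric polynomial $T$ of degree at most $n/2$. It is a partial sum of $f-p_{m'}$, or the average of two partial sums. Take $p=\max(2,1/\alpha)$. The Marcinkiewicz sampling inequality and M. Riesz's theorem on partial sums [18, Chaps. X and VII] give
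$$\Big(\frac1n\sum_j|T(\theta_j)|^p\Big)^{1/p}\le c\|T\|_p\le c\|f-p_{m'}\|_p\le cMn^{-\alpha}.$$
The $k$th singular value of this circulant is therefore at most $cM(n/k)^{1/p}n^{-\alpha}\le cMk^{-\alpha}$. Weyl's inequality gives $s_{3k-2}(B)\le cMk^{-\alpha}$. Taking $k=\lceil j/3\rceil$, we obtain $s_j(B)\le cMj^{-\alpha}$ for all $j\le n$. Lemma 1 proves (a).

For (b), return to the symbol (6), with $N=q$ and $0<t\le\tau=q^{-\alpha}/16$. It satisfies (19) with $p_j=1$ for $j\le q$ and $p_j=f$ afterwards. Let $b$ be the coordinate vector at one end of the path, and take $K=2q-1$. The vectors $P^jb$ form a unit triangular system, so $D(0)=1$.

For complex $|t|<2\tau$ we have $\|A_t^{-1}\|\le2$ and $\|X_t\|\le4$. Thus $|D(t)|\le e^{cq^2}$ by Lemma 2(a). Apply (iii) to the function $s\mapsto D(\tau s)$, with $r=1$ and $\eta=\frac14$. It gives $t\in[\tau/2,\tau]$ with $D(t)\ge e^{-cq^2}$.

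The numbers in Lemma 2(b) satisfy $z_0\le\sqrt2$. They also satisfy $z_{j+1}\le4z_j$, since $X_t$ is self-adjoint in the $A_t$ inner product with spectral radius at most 4. Bound $z_j$ by $4^jz_0$ for $j<q$, and by $4^{j-q}z_q$ for $q\le j\le K$. Then
$$e^{-cq^2}\le D(t)\le e^{cq^2}z_q^{2q},$$
so $z_q\ge e^{-cq}$. Lemma 2(b) now gives $E_q\ge(c\,q^{-\alpha})^q$, and $q^q\le e^qq!$ finishes the proof. ∎

**12. Other circulants.** Many circulants besides Strang's cluster the spectrum at 1. The best known is T. Chan's [19], for which clustering was proved in [20] for positive continuous symbols. For large $n$, none of them improves the error curve. Even a weak form of clustering is enough for this conclusion.

THEOREM 4. *Let $f$ be positive and in the Wiener class. Let $\tilde C$ be positive definite circulants such that, for every $\eta>0$, all but $o(n)$ eigenvalues of $\tilde C^{-1}A$ lie within $\eta$ of 1. If $\tilde E_q$ is the corresponding error bound, then for each fixed $q$,*
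$$\liminf_{n\to\infty}\,(\tilde E_q-E_q)\ge0 .$$

*Proof.* For large $n$, the matrices $A$ and $C$ and their inverses are uniformly bounded. Given $\eta$, (2) writes $B=B_1+B_2$, where $\|B_2\|\le\eta$ and $B_1$ has bounded norm and a bounded number of nonzero rows and columns.

On a subspace of codimension $o(n)$, the quadratic forms of $C$, $A$, and $\tilde C$ therefore agree to a factor $1+O(\eta)$. By the minimax principle, all but $o(n)$ eigenvalues of $\tilde C^{-1}C$ are within $O(\eta)$ of 1. Letting $\eta\to0$ slowly, we find projections $Q$ onto $o(n)$ Fourier modes such that
$$\|(\tilde C-C)(I-Q)\|\to0 .$$
Each column of $Q$ has squared length $(\operatorname{rank}Q)/n\to0$. Hence $\|QB_1\|\to0$ for each fixed $\eta$, and so $\|QB\|\to0$.

Let $Ax=\lambda Cx$, with $\|x\|=1$ and $|\lambda-1|\ge\eta$. Then $Qx=(\lambda-1)^{-1}C^{-1}QBx\to0$. The vector $y=x-Qx$ has norm tending to 1, and
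$$\tilde Cy-\lambda^{-1}Ay=(\tilde C-C)y-(C-\lambda^{-1}A)Qx\to0 .$$
So $1/\lambda$ is within $o(1)$ of an eigenvalue of the Hermitian matrix $A^{-1/2}\tilde CA^{-1/2}$, uniformly over these $\lambda$. The other eigenvalues of $C^{-1}A$ are within $2\eta$ of the cluster of $\tilde C^{-1}A$.

Thus every eigenvalue of $C^{-1}A$ is within $o(1)$ of the spectrum of $\tilde C^{-1}A$. The last expression in (4), extended by zero when two points coincide, is uniformly continuous on compact subsets of $(0,\infty)^{q+1}$. The conclusion follows. ∎

The symbols in Theorems 1(b) and 2(c) do not depend on $n$. Their lower bounds for $E_q$ therefore hold, as $n\to\infty$, for all these preconditioners.

**13. Two closing examples.** The first shows a limit of the lower bounds, and the second a use of the upper bounds.

*Example* 2. For $a_j=\rho^{|j|}$ and even $n$, the matrix $C^{-1}A$ has at most five distinct eigenvalues [2]. Thus $E_5=0$, and "almost every" in Theorem 2(c) cannot be replaced by "every." For the symbols covered by that theorem with $\varepsilon_j=\rho^j$, reaching a small tolerance $\tau$ takes asymptotically
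$$q=\sqrt{2\log\tau/\log\rho}$$
steps, provided $n\ge3q$. Estimate (1) with $r=\rho$ predicts $\sqrt2$ times as many. We have not determined the exact exponent for irregular sequences $\psi$, for which only the upper bound (8) is proved.

*Example* 3. When $A$ is real, the even and odd vectors are invariant under $A$ and $C$, as in [2, §5]. On those subspaces $B$ acts as $H$ and $-H$, apart from a zero row and column when $n$ is odd. Suppose we run conjugate gradients separately on the even and odd parts of $b$. The proof of Lemma 1 then bounds the relative error by $(2/\delta)^q[H]_q$, which under the hypotheses of Theorem 1(a) is at most
$$\kappa\,(3M/\delta)^q\rho^{q^2}.$$
The two runs can share their Fourier transforms, because a sum of an even and an odd vector is separated in $O(n)$ operations. Keeping two sets of scalars thus doubles the exponent in the bound once more, with no additional transforms.
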